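# The Optimal Convergence Rate of Locally Differentially Private Distributed Online Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networked learners can minimize the empirical risk of their growing data streams while keeping a finite local privacy budget forever. Known algorithms pay for this with slow convergence. This paper determines how much of the slowdown is necessary for smooth convex losses and i.i.d. data. Up to logarithmic factors, the optimal expected instantaneous regret is $t^{-(3n-2)/(4n-4)}$ in every dimension $n\ge4$, and $1/t$ in dimensions one and two. In dimension three we show only that the exponent lies between $7/8$ and $9/10$. Under concentrated differential privacy we find the exponent in every dimension. The lower bounds use one data distribution for the whole infinite horizon and also bind a trusted curator. If the losses are convex only in expectation, trust does matter: the best dimension-free exponent is $3/4$ with a curator and $1/2$ without one.

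## I. Introduction

In distributed online learning, each learner receives its own data stream and cooperates with its neighbors to fit a model to everything observed so far. The messages they exchange can reveal their data. Local differential privacy (LDP) limits this disclosure without requiring any learner to trust another. Since the streams never end, a single privacy budget has to cover infinitely many messages.

Chen and Wang [1] showed that such a budget is compatible with exact convergence. For convex objectives, their expected instantaneous regret is $\mathcal O(t^{-\beta})$ with $\beta<1/6$, and they identify convergence speed as the price of privacy. This leaves a basic question: *what is that price for the best possible algorithm?*

### A. Related Literature

Gradient tracking [2] improves the convex exponent of [1], but its guarantee, stated relative to the population minimizer, remains slower than $t^{-1/2}$. Infinite-horizon LDP has also been obtained by quantization [3]. Optimal population risk for a single release, under approximate privacy without a trusted server, is studied in [4].

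A curator can release one model with excess empirical risk $\mathcal O(1/t)$ [5]. The closest work on repeated releases is by Kasiviswanathan, Nissim and Jin [6]. They recompute periodically and obtain roughly $t^{-2/3}$ for arbitrary streams, using a curator and approximate privacy; see also [7]. Jain *et al.* [8] prove polynomial lower bounds for continual release by writing a sequence of queries into the stream. An i.i.d. stream cannot be programmed in this way. Our lower bound makes the sampling noise generate the queries.

Several of our tools are borrowed:

- tree aggregation over time [9], [10] and hierarchical partitions of space, as in [11];
- monotonicity of the expected empirical optimum [12];
- information bounds from group privacy [13], [14];
- superposition of hard instances at different horizons, as in [15];
- the information-theoretic argument for set disjointness [16].

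### B. Contributions

- We give an algorithm with a finite cumulative privacy budget whose regret exponent exceeds $3/4$ in every dimension. Each learner chooses its own budget.
- We prove matching lower bounds, except for pure privacy in dimension three (Table I). They hold even if the constant in $\mathcal O(t^{-\beta})$ may depend on the data distribution, as it does in [1]. In particular, continual accuracy under pure privacy has a polynomial cost over a single release exactly when $n\ge3$.
- We show that when the losses are convex only in expectation, removing the curator has a further polynomial cost, already for two learners.

**Table I. Optimal exponent $\beta$ of the regret $t^{-\beta}$ for convex losses**

| Privacy | Dimension | Exponent |
|---|---|---|
| pure | $n\le2$ | $1$ |
| pure | $n=3$ | between $7/8$ and $9/10$ |
| pure | $n\ge4$ | $(3n-2)/(4n-4)$ |
| concentrated | $n\le4$ | $1$ |
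| concentrated | $n\ge5$ | $(5n-4)/(6n-8)$ |

Sec. II states the problem and Sec. III describes the algorithm. Sec. IV gives the regret bounds. Sec. V treats convexity in expectation, Sec. VI proves privacy, and Sec. VII concludes.

**Notations:** $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_p$ is the $l^p$-norm, and $[\theta]_s$ is coordinate $s$ of $\theta$. We write $A\lesssim B$ or $A=\mathcal O(B)$ if $A\le CB$, where $C$ depends only on $n,m,\Theta,D,L$ and the privacy budgets. We write $A\asymp B$ if $A\lesssim B\lesssim A$. For a power of two $T$, we always set $\lambda=\log_2T$.

## II. Problem Statement

### A. Distributed online learning

There are $m\ge2$ learners on a connected graph. At time $t=1,2,\dots$, Learner $i$ receives a data point $\xi_t^i$, exchanges messages with its neighbors, and holds a parameter $\theta_t^i\in\Theta$. The empirical objective and the *expected instantaneous regret* are
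$$F_t(\theta)=\frac1{mt}\sum_{i=1}^m\sum_{k=1}^tl(\theta,\xi_k^i),\qquad \mathcal R_i(t)=\mathbb E\Big[F_t(\theta_t^i)-\min_\Theta F_t\Big].$$
We put $F=\mathbb EF_t$. The regret concerns $F_t$, so the statistical limit $t^{-1/2}$ for minimizing $F$ does not apply to it.

**Assumption 1.** The set $\Theta\subset\mathbb R^n$ is a convex body. For every $\xi$, the gradient of $l(\cdot,\xi)$ on $\Theta$ has norm at most $D$ and is $L$-Lipschitz, where $D,L>0$. All data points are independent, and those of Learner $i$ have a common unknown law $\mathcal P_i$.

**Assumption 2.** Every $l(\cdot,\xi)$ is convex on $\Theta$.

Assumption 2 covers logistic regression, for example. It is stronger than the convexity in expectation assumed in [1], to which Sec. V returns. Subtracting $l(\theta_0,\xi)$ for a fixed $\theta_0\in\Theta$ does not change the regret, so we may assume $|l|\lesssim1$.

### B. Local differential privacy

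**Definition 1.** Two streams of Learner $i$ are *adjacent* if they differ in one entry. The *view* on Learner $i$ consists of all messages ever sent, together with the data and randomness of all other learners.

**Definition 2.** Let $V,V'$ be the laws of the view under adjacent streams. Learner $i$ is *$(\epsilon_i,p)$-private* if the following holds for all adjacent streams and every adaptive behavior of the other learners:

- for $p=1$ (pure LDP), $V(O)\le e^{\epsilon_i}V'(O)$ for every event $O$;
- for $p=2$ (concentrated LDP [14]), the Rényi divergences satisfy $D_q(V\|V')\le q\epsilon_i^2/2$ for all $q>1$.

The case $p=1$ is the notion of [1]. That paper fixes the incoming messages, which is equivalent because the likelihood of a transcript factors over the learners.

We use group privacy in the following form [14]. If two streams differ in $k$ of their first $t$ entries, then the views up to time $t$ satisfy
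$$\mathrm{KL}(V\|V')\le(\epsilon_ik)^p.\tag{1}$$
Both notions are treated together by setting
$$\kappa=\max\Big\{0,\frac1p-\frac2n\Big\},\qquad\beta=\frac12+\frac1{2(1+\kappa)}.\tag{2}$$

## III. Locally Differentially Private Distributed Online Learning Algorithm

### A. Algorithm design

The learners publish a coarse approximation of their whole objective. They query its remainder only at the few points an optimizer needs. The approximation is shared by many optimizations, and the remainder has small sensitivity.

*Schedule.* Time is divided into epochs $[T,2T)$, with $T$ a power of two. Let $J\ge0$ be the largest integer for which $K=2^{nJ}$ satisfies $K^{1+\kappa}\le\sqrt T$. Put $B=T/K$ and $Q=(4\lambda)^n$. The epoch has $K$ *checkpoints* $T,T+B,\dots,2T-B$.

For a checkpoint $\tau$, let $I_\tau=(\tau-2^s,\tau]$, where $2^s$ is the largest power of two dividing $\tau$. Then $(0,\tau]$ is a disjoint union of at most $\lambda+1$ intervals $I_{\tau'}$ with $\tau'\le\tau$ in the same epoch. Each time index lies in at most $\lambda+1$ intervals of that epoch.

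*Expansion.* Enclose $\Theta$ in a half-open cube. A *cell* of level $j$ is a nonempty intersection of $\Theta$ with one of the $2^{nj}$ dyadic subcubes. Fix a point $z_c$ in each cell $c$, and let $c^+$ be its parent. Define
$$A_cf(\theta)=f(z_c)+\langle\nabla f(z_c),\theta-z_c\rangle,$$
with $A_{c^+}f=0$ at level zero. For $c$ of level $j$, define $\phi_c(f)\in\mathbb R^{n+1}$ by
$$(A_cf-A_{c^+}f)(\theta)=\big\langle\phi_c(f),(1,2^j(\theta-z_c))\big\rangle.$$
If $c_j$ is the cell of level $j$ containing $\theta$, then
$$f(\theta)=\sum_{j=0}^J\big\langle\phi_{c_j}(f),(1,2^j(\theta-z_{c_j}))\big\rangle+r(f,\theta),\tag{3}$$
where $r(f,\theta)=f(\theta)-A_{c_J}f(\theta)$. Both $\phi_c$ and $r$ are linear in $f$.

Cells of level $j$ have diameter $\mathcal O(2^{-j})$. Taylor's theorem therefore gives a constant $C_0$, computable from $n,\Theta,D,L$, such that every loss $f$ satisfies
$$\|\phi_c(f)\|_1\le C_04^{-j},\qquad|r(f,\theta)|\le C_04^{-J}.\tag{4}$$
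Let $\phi(f)$ stack $\phi_c(f)$ over all cells of levels $0,\dots,J$.

*Search.* The deterministic procedure SEARCH is a nested ternary search. It acts on a slice of $\Theta$ whose first few coordinates are fixed, and returns a point together with an answer.

If all coordinates are fixed, it queries that point. Otherwise, let $U$ be the range of the next coordinate on the slice, and repeat the following $2\lambda$ times:

1. Call SEARCH on the slices at the two points that trisect $U$.
2. Delete from $U$ the outer third next to the point with the larger answer.

It then returns the pair with the smallest answer among these calls. On $\Theta$ it makes $Q$ queries, all in $\Theta$, whatever the answers are.

*Noise.* To *announce* a vector, Learner $i$ adds independent noise to each coordinate, and the network relays the result to everyone within $m$ rounds. The noise is Laplace with parameter $\varrho_T^i$ if $p=1$, and Gaussian with standard deviation $\varrho_T^i$ if $p=2$, where
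$$\varrho_T^i=\frac{\lambda^2\Delta_T}{\epsilon_i},\qquad\Delta_T=2C_0\big((\lambda+1)^2+Q\big)K^\kappa.\tag{5}$$
Missing or malformed announcements are read as zero. Fix a power of two $T_0\ge4$ such that $m(Q+1)\le\sqrt{T/2}$ for all $T\ge T_0$. Since $B\ge\sqrt T$, the work of each checkpoint ends before the next one starts.

> **Algorithm 1 (Learner $i$).** Start at $\theta_0$. At each checkpoint $\tau$ of each epoch $T\ge T_0$:
>
> 1. Announce $\sum_{k\in I_\tau}\phi(l(\cdot,\xi_k^i))$.
> 2. Run SEARCH on $\Theta$. For each query $\theta$, announce $\sum_{k\le\tau}r(l(\cdot,\xi_k^i),\theta)$. Answer the query by evaluating (3) for $f=\tau F_\tau$, with the exact sums replaced by the announcements of all learners.
> 3. Hold the returned point until the next search ends.

All learners see the same announcements, so they make the same queries.

### B. Algorithm complexity discussion

In one epoch a learner announces $\mathcal O(K^2+KQ)=\mathcal O(T)$ numbers, a constant number per round on average. It evaluates $\mathcal O(TKQ)=\mathcal O(T^{3/2}\lambda^n)$ losses and gradients. Recomputing the full gradient in every round would take order $T^2$ evaluations. The constants and logarithmic factors grow exponentially with $n$, so Algorithm 1 is not intended for large models.

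## IV. Regret Analysis

### A. The achievable rate

We first bound the effects of inexact answers and of holding an old parameter.

**Lemma 1.** *Let $f$ be continuous and convex on $\Theta$, with $\max f-\min f\le M$. If every answer is within $\eta$ of $f$, then SEARCH returns a point $\theta$ with $f(\theta)-\min f\le2\cdot3^n(\eta+M/T)$.*

**Lemma 2.** *Under Assumption 1, let $2\le\tau\le t$, and let the random point $\theta\in\Theta$ be independent of the data after time $\tau$. Then*
$$\mathbb E[F_t(\theta)-\min F_t]\le\mathbb E[F_\tau(\theta)-\min F_\tau]+\mathcal O\Big(\frac{t-\tau}t\sqrt{\frac{\ln\tau}\tau}\Big).$$

*Proof.* See Appendix A for both lemmas. ∎

**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 1 satisfies*
$$\mathcal R_i(t)\lesssim t^{-\beta}\ln^{n+6}t$$
*for all $i$ and all $t\ge2$, with $\beta$ given by (2).*

*Proof.* See Appendix B. ∎

### B. A matching lower bound

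Here a data point is its own loss function: $l(\theta,\xi)=\xi(\theta)$, where $\xi$ ranges over the functions allowed by Assumptions 1 and 2. Put $\bar\beta=9/10$ if $(n,p)=(3,1)$, and $\bar\beta=\beta$ otherwise.

**Theorem 2.** *Fix any $\Theta,D,L$ and any algorithm in which Learner 1 is $(\epsilon_1,p)$-private.*

*(i) If $n>2p$, there are fixed distributions $\mathcal P_1,\dots,\mathcal P_m$ such that, for infinitely many $T$,*
$$\frac1T\sum_{t=T+1}^{2T}\mathcal R_2(t)\gtrsim\frac{T^{-\bar\beta}}{\ln^4T}.$$

*(ii) For every $n$, there are fixed distributions such that $\mathcal R_2(t)\gtrsim1/(t\ln t)$ for infinitely many $t$.*

*The same bounds hold for the parameters published by an $(\epsilon_1,p)$-private curator who sees all data.*

*Proof.* See Appendix C. ∎

Theorems 1 and 2 give Table I.

**Remark 1.** In the hard instance, sampling noise moves two coordinates of the minimizer like a planar random walk. The loss has a tightly folded valley, which converts this motion into a tour of the other coordinates. During one epoch the minimizer passes near roughly $h^{-n}$ points at spacing $h$. A rare kind of data point carries a secret sign at each of these points, and low regret would reveal too many signs.

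**Corollary 1.** *The dynamic regret $\sum_{t\le T}\mathcal R_i(t)$ of Algorithm 1 is $\mathcal O(T^{1-\beta}\ln^{n+7}T)$. Under pure LDP it is polylogarithmic for $n\le2$. For $n\ge4$, its exponent $(n-2)/(4n-4)$ cannot be improved.*

*Proof.* Sum the bound of Theorem 1 and apply Theorem 2(i). ∎

## V. Extension: Losses That Are Convex Only in Expectation

Wherever Table I is exact, a curator cannot improve the exponent. This changes under the weaker convexity assumption of [1].

**Theorem 3.** *Let $p=1$. Keep Assumption 1, and replace Assumption 2 by convexity of each $\mathbb E_{\xi\sim\mathcal P_i}l(\cdot,\xi)$.*

*(i) Algorithm 1 has regret $\mathcal O(\sqrt{\ln t/t})$.*

*(ii) A purely private curator can achieve regret $\mathcal O(t^{-3/4}\ln^3t)$.*

*(iii) For every pure LDP algorithm for this class and every large $t$, some instance has $\mathcal R_2(t)\gtrsim t^{-1/2-2/n}$.*

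*Proof.* See Appendix D. ∎

**Remark 2.** The worst-case rates with and without a curator differ polynomially for $n\ge9$. The best worst-case exponent valid in all dimensions is exactly $1/2$ under LDP. By Theorem 2, it is exactly $3/4$ with a curator. Unlike the instance in Theorem 2, the one in part (iii) depends on $t$.

## VI. Local Differential-Privacy Analysis

**Theorem 4.** *Under the gradient bounds of Assumption 1, every Learner $i$ running Algorithm 1 is $(\epsilon_i,p)$-private over the infinite time horizon.*

*Proof.* Fix adjacent streams and an epoch $T$. Given the earlier messages, the next query is the same under both streams. By (4), every loss $f$ satisfies
$$\|\phi(f)\|_p\le C_0\sum_{j=0}^J2^{nj/p}4^{-j}\le C_0(\lambda+1)K^\kappa.$$
The changed data point enters at most $\lambda+1$ announcements in Line 1. It moves each of them by at most twice this bound in $l^p$-norm. It also enters at most $KQ$ announcements in Line 2 and moves each by at most $2C_0K^{-2/n}$.

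These sensitivity bounds $s_1,s_2,\dots$ do not depend on the history, and
$$\Big(\sum_ks_k^p\Big)^{1/p}\le2C_0(\lambda+1)^2K^\kappa+2C_0(KQ)^{1/p}K^{-2/n}\le\Delta_T.$$

For $p=1$, the epoch contributes at most $\Delta_T/\varrho_T^i=\epsilon_i/\lambda^2$ to the log-likelihood ratio. For $p=2$, adaptive composition of Gaussian mechanisms [14] shows that it contributes at most $q\epsilon_i^2/(2\lambda^4)$ to $D_q$. Relaying messages and choosing parameters are post-processing.

Since $\sum_{\lambda\ge2}\lambda^{-2}<1$, Definition 2 holds for every finite initial part of the view. It extends to the whole view by the monotone class theorem for $p=1$, and by continuity of $D_q$ along increasing $\sigma$-fields [17] for $p=2$. ∎

## VII. Conclusion

For smooth convex losses on i.i.d. streams, the cost of a finite privacy budget over an infinite horizon depends on the dimension. Relative to a single release, it is at most polylogarithmic up to dimension two under pure privacy, and up to dimension four under concentrated privacy. Above these thresholds it is polynomial, with the exponents in Table I. The pure exponent in dimension three remains open, as do the exact fixed-dimension exponents in the setting of Sec. V.

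## Appendix

### A. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Put $\eta_0=\eta$ and $\eta_d=3\eta_{d-1}+M/T$. We show by induction that, on a slice with $d$ free coordinates, the returned answer is within $\eta_d$ of the minimum of $f$ on that slice. This holds for $d=0$.

For $d\ge1$, let $U_0$ be the initial range of the next coordinate. Let $g(u)$ be the minimum of $f$ when that coordinate equals $u$. The function $g$ is convex; let $u^*$ minimize it. If $U_0$ is a point, the claim is immediate.

Otherwise, the interval $(1-1/T)u^*+U_0/T$ is longer than the final $U$, because $(2/3)^{2\lambda}<1/T$. Hence one of its points $u'$ was deleted. By convexity, $g(u')\le g(u^*)+M/T$.

Let $u_1,u_2$ be the trisection points at that deletion, with $u_1$ nearer to $u'$. The deletion rule gives $g(u_2)\le g(u_1)+2\eta_{d-1}$. Also $u_1=(1-s)u'+su_2$ with $0\le s\le1/2$, so convexity gives $g(u_1)\le g(u')+2\eta_{d-1}$. The smallest answer therefore lies between $g(u^*)-\eta_{d-1}$ and $g(u^*)+\eta_d$.

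Finally, the returned answer is within $\eta$ of $f$ at the returned point, and $\eta_n\le3^n(\eta+M/T)$. ∎

*Proof of Lemma 2.* Hoeffding's inequality on a $1/\tau$-net of $\Theta$ gives
$$e_\tau:=\mathbb E\sup_\Theta|F_\tau-F|\lesssim\sqrt{\ln\tau/\tau}.\tag{6}$$
By independence,
$$\mathbb EF_t(\theta)=\frac\tau t\,\mathbb EF_\tau(\theta)+\frac{t-\tau}t\,\mathbb EF(\theta)\le\mathbb EF_\tau(\theta)+\frac{t-\tau}te_\tau.$$
The function $F_t$ is the average of the empirical objectives of all $\tau$-element subsets of the first $t$ rounds. Each of these has the law of $F_\tau$. Hence $\mathbb E\min F_t\ge\mathbb E\min F_\tau$, as in [12]. Subtracting proves the lemma. ∎

### B. Proof of Theorem 1

Times before the first search ends are absorbed into the constant. For a later time $t$, let $\tau$ be the last checkpoint whose search has ended, and let $T$ be its epoch. Then $t-\tau\le2B$ and $T\le t\le3T$.

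Each answer at $\tau$ involves $J+1$ cells, at most $\lambda+1$ intervals, and one remainder per learner. The vectors $(1,2^j(\theta-z_{c_j}))$ in (3) are bounded. So the largest answer error $\eta$ is at most $\mathcal O(\lambda^2)$ times the largest noise magnitude in the epoch. There are $\mathcal O(T)$ noise variables, so
$$\mathbb E\eta\lesssim\lambda^3\max_i\varrho_T^i\lesssim\lambda^{n+6}K^\kappa.\tag{7}$$

Apply Lemma 1 to $f=\tau F_\tau$, for which $M\lesssim T$. The returned point uses no data after time $\tau$, so Lemma 2 gives
$$\mathcal R_i(t)\lesssim\frac{\lambda^{n+6}K^\kappa}T+\frac{\sqrt\lambda}{K\sqrt T}.$$
Since $K^{1+\kappa}\asymp\sqrt T$, both $K^\kappa/T$ and $1/(K\sqrt T)$ are of order $T^{-\beta}$. ∎

### C. Proof of Theorem 2

All learners other than Learner 1 receive the zero loss. We use only (1) and the fact that Learner 2's parameter is a function of the view on Learner 1. The proof therefore applies equally to a curator's output.

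Translate $\Theta$ so that $0$ is an interior point. It suffices to build losses whose gradients are $\mathcal O(1)$ and $\mathcal O(1)$-Lipschitz, since a constant factor then enforces $D$ and $L$. Let $T_1$ be a sufficiently large power of two, and let $T_{j+1}=2^{T_j}$.

The proof of (i) has five steps. Step 1) constructs a random distribution. Step 2) shows that low regret reveals hidden signs. Step 3) shows that many different signs are involved. Step 4) applies privacy, and Step 5) fixes the distribution.

**1) Construction.** For each $j$, set $T=T_j$ and $\alpha=\alpha_j=(20n)^{-j}$. Define $h,P,N,a$ by
$$P=\max\{h^{1-n/2},h^{-1}\},\qquad h^{-n/p}P^2=\sqrt T,\qquad N=\frac{h^{-n/p}}{\lambda^3},\qquad a=\frac{\lambda^3P^2}\alpha=\frac{\sqrt T}{\alpha N}.$$
For $n\ge4$ this means $(h^{-n})^{1+\kappa}=\sqrt T$. For $n=3$ it means $h=T^{-1/10}$. In both cases,
$$h^{-n}\le\sqrt T,\qquad Nh^2=T^{1-\bar\beta}/\lambda^3,\qquad\bar\beta<1.\tag{8}$$

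Fix three smooth functions:

- $\chi:\mathbb R\to[-1,1]$ has period one, and $\chi(s)=s$ for $|s|\le1/4$.
- $\psi:\mathbb R\to\mathbb R$ is convex and nondecreasing, with $\psi=0$ on $(-\infty,1/100]$ and $\psi'=1$ on $[1/10,\infty)$.
- $b:\mathbb R^n\to\mathbb R$ vanishes for $\|u\|\ge2$, and $b(u)=[u]_n$ for $\|u\|\le1$.

Fix $\delta\in(0,1]$ with $\delta\|\nabla^2b\|\le1$ everywhere. Draw the following *parameters* independently, and independently for each $j$:

- vectors $\omega_1,\dots,\omega_{n-2}$, uniform on the planar disc of radius $P$;
- phases $\varphi_1,\dots,\varphi_{n-2}$, uniform on $[0,1]$;
- a shift $z$, uniform on $[0,4h)^n$;
- a uniform sign $v_c$ for each $c\in z+4h\mathbb Z^n$ with $\|c\|\le2n$.

Write $u=\theta/\alpha=(x,y)\in\mathbb R^2\times\mathbb R^{n-2}$. Define $[\gamma(x)]_s=\chi(\langle\omega_s,x\rangle+\varphi_s)$ and
$$\Gamma(u)=\frac a2\|x\|^2+\|y-\gamma(x)\|^2-\frac12\|u\|^2,\qquad H(u)=\frac12\|u\|^2+\delta h^2\sum_cv_c\,b\Big(\frac{u-c}h\Big).$$
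The bumps do not overlap, so $0\preceq\nabla^2H\preceq2I$.

The second derivative of $\Gamma$ in direction $(\dot x,\dot y)$ is
$$(a-1)\|\dot x\|^2+2\|\dot y-\gamma'\dot x\|^2-\|\dot y\|^2-2\langle y-\gamma,\gamma''[\dot x,\dot x]\rangle.$$
We have $\|\gamma'\|\lesssim P$ and $\|\gamma''\|\lesssim P^2$. On $\Theta/\alpha$ we also have $\|y\|\lesssim1/\alpha$. Since $2\|\dot y-\gamma'\dot x\|^2\ge\|\dot y\|^2-2\|\gamma'\dot x\|^2$, the second derivative is at least $(a-\mathcal O(P^2/\alpha))\|\dot x\|^2\ge0$. Thus $\Gamma$ is convex on $\Theta/\alpha$, and $\|\nabla^2\Gamma\|\lesssim a$ there.

Now set
$$G_j(\theta)=\frac NT\alpha^2a\,\psi\big(\Gamma(u)/a\big),\qquad U_j(\theta)=\alpha^2\psi(H(u)).$$
Both functions are convex on $\Theta$ and vanish for $\|\theta\|\le\alpha/10$.

Since $\Gamma\ge\frac{a-1}2\|x\|^2-n$, the factor $\psi''(\Gamma/a)$ is nonzero only where $\|x\|\le1$. There $\|\nabla\Gamma\|\lesssim a$. Likewise, $\psi''(H)\ne0$ only where $\|\nabla H\|\lesssim1$. Hence
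$$\|\nabla^2G_j\|\lesssim\frac{Na}T=\frac1{\alpha_j\sqrt{T_j}},\qquad\|\nabla^2U_j\|\lesssim1.\tag{9}$$

A data point of Learner 1 is generated as follows. Draw $w$ uniformly from $[-1,1]^2$. Independently draw a *type* $g$, equal to $j\ge1$ with probability $N_j/T_j$ and to $0$ otherwise. This is possible because $N_j\le\sqrt{T_j}$. With $U_0=0$, the loss is
$$\xi(\theta)=-\big\langle w,([\theta]_1,[\theta]_2)\big\rangle+\sum_{j\ge1}G_j(\theta)+U_g(\theta).$$
The first bounds in (9) are summable, and $\nabla G_j(0)=\nabla U_j(0)=0$. So $\xi$ is convex with a bounded and Lipschitz gradient. Given the parameters, the data are i.i.d.

**2) A wrong sign causes regret.** Fix a large $j$ and a time $t\in(T,2T]$. All $o(\cdot)$ terms refer to $j\to\infty$ and are uniform in $t$. Let $n_t$ count the data points of type $j$ up to time $t$, and put
$$X_t=\frac{\sqrt T}t\sum_{k\le t}w_k,\qquad Z_t=(X_t,\gamma(X_t)).$$
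Say that $t$ *visits* the lattice point $c$ if three conditions hold:

- $1\le\|X_t\|\le2$;
- every $\langle\omega_s,X_t\rangle+\varphi_s$ is within $1/4$ of an integer;
- $\|Z_t-c\|\le h/2$.

A time visits at most one point. It visits some point with probability at least a constant $c_0>0$. This follows by using the central limit theorem for the first condition, the uniform phases for the second, and the uniform shift for the third.

Call $t$ *regular* if no type above $j$ has appeared by time $t$ and $|Tn_t/(Nt)-1|\le h/\lambda$. By Chebyshev's inequality and (8), the probability that $t$ is not regular is at most
$$\frac{\lambda^2}{Nh^2}+2T\sum_{j'>j}T_{j'}^{-1/2}=o(1).$$

Suppose that $t$ is regular and visits $c$. Consider the convex function
$$\Phi(u)=\frac{mT}{\alpha^2N}F_t(\alpha u)$$
and the ball $\mathcal B$ of radius $h/2$ around $Z_t$. For large $j$, this ball lies in $\Theta/\alpha$. On $\mathcal B$ we have $\|\alpha u\|\le2n\alpha=\alpha_{j-1}/10$, so all terms with index below $j$ vanish. Also $\Gamma/a$ and $H$ exceed $1/10$ on $\mathcal B$, so $\psi$ only shifts them by a constant. Up to an additive constant, on $\mathcal B$,
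$$\Phi(u)=\frac a2\|x-X_t\|^2+\|y-\gamma(x)\|^2+v_c\delta h[u-Z_t]_n+E(u).\tag{10}$$
Here $E$ consists of $(Tn_t/(Nt)-1)H$ and the rescaled terms $G_{j'}$ with $j'>j$. By (9),
$$\zeta:=\sup_{\mathcal B}\|\nabla E\|\lesssim\frac h\lambda+\frac TN\sum_{j'>j}\frac1{\alpha_{j'}\sqrt{T_{j'}}}=o(h).$$
The first two terms of (10) sum to at least $\frac12\|u-Z_t\|^2$, because $\gamma$ is $\mathcal O(P)$-Lipschitz and $a\ge\lambda^3P^2$.

Call $u$ *wrong* if $v_c[u-Z_t]_n\ge0$. Every wrong $u\in\mathcal B$ satisfies
$$\Phi(u)-\Phi(Z_t)\ge\tfrac12\|u-Z_t\|^2-\zeta\|u-Z_t\|\ge-\zeta^2/2.$$
The middle expression is positive on the boundary of $\mathcal B$. By convexity along rays from $Z_t$, the bound $-\zeta^2/2$ holds for all wrong $u\in\Theta/\alpha$.

On the other hand, moving the last coordinate of $Z_t$ by $-v_c\delta h/2$ lowers $\Phi$ by at least $\delta^2h^2/4-\zeta h$. Therefore, if Learner 2's parameter $\theta$ is such that $\theta/\alpha$ is wrong, then
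$$F_t(\theta)-\min F_t\gtrsim\frac{\alpha^2Nh^2}T\ge\frac{T^{-\bar\beta}}{\lambda^4}.\tag{11}$$
The last step uses (8) and $\alpha^{-2}\le\lambda$, which holds for large $j$.

**3) Visits are spread out.** Let $\nu_c$ be the fraction of times in $(T,2T]$ that visit $c$. We claim that
$$\mathbb E\sum_c\nu_c^2\lesssim h^n\lambda^2.\tag{12}$$
Take $t<t'$ in this range and put $Y=X_t-X_{t'}$. The two coordinates of $Y$ are independent. Each is a linear combination of independent uniform variables, hence log-concave, and has variance
$$\frac T3\Big(\frac1t-\frac1{t'}\Big)\ge\frac{t'-t}{12T}.$$
A log-concave density on $\mathbb R$ with variance $\sigma^2$ is at most $1/\sigma$ [18]. So $Y$ has density at most $12T/(t'-t)$.

If $t$ and $t'$ visit the same point, then $\|Y\|\le h$ and every $\langle\omega_s,Y\rangle$ is within $h$ of an integer. Given $Y$ with $\|Y\|=\rho$, these $n-2$ inner products are independent. Each is supported on $[-P\rho,P\rho]$ with density at most $1/(P\rho)$. Each is therefore within $h$ of an integer with probability $\mathcal O(h+h/(P\rho))$. The probability of a common visit is at most a constant times
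$$\frac T{t'-t}\int_0^h\min\Big\{1,h+\frac h{P\rho}\Big\}^{n-2}\rho\,d\rho.$$

For $n\ge4$, the integral is at most a constant times
$$h^n+\int_0^h\min\{1,h/(P\rho)\}^2\rho\,d\rho\lesssim h^n+(h/P)^2\lambda\lesssim h^n\lambda.$$
For $n=3$, it is at most $h^3+h^2/P=2h^3$.

Averaging $T/(t'-t)$ over pairs costs another factor $\mathcal O(\lambda)$. The pairs $t=t'$ contribute at most $1/T\le h^n$. This proves (12).

**4) Privacy hides the signs.** Let $v$ be the sign vector with index $j$. Let $\mathcal H$ comprise all other parameters, all $w_k$, and all types. Then $\mathcal H$ determines the points $Z_t$, the visits and regularity. Given $\mathcal H$, the signs are independent and uniform.

Changing $v$ changes at most $n_{2T}$ of the first $2T$ data points. Let $\mathcal V$ be the view up to time $2T$. By (1) and convexity of relative entropy,
$$I(v;\mathcal V\mid\mathcal H)\le\mathbb E(\epsilon_1n_{2T})^p\lesssim N^p\le h^{-n}\lambda^{-3}.$$
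Put $\mu_c=\mathbb E[v_c\mid\mathcal V,\mathcal H]$. Pinsker's inequality and independence of the signs give
$$\mathbb E\sum_c\mu_c^2\le2I(v;\mathcal V\mid\mathcal H)\lesssim h^{-n}\lambda^{-3}.\tag{13}$$

Learner 2's parameter is a function of $\mathcal V$. At a visit to $c$, it is therefore wrong with conditional probability at least $(1-|\mu_c|)/2$. By (12), (13) and the Cauchy–Schwarz inequality, the expected fraction of times that are regular visits with a wrong parameter is at least
$$\frac{c_0}2-\frac12\mathbb E\sum_c\nu_c|\mu_c|-o(1)\ge\frac{c_0}2-\mathcal O(\lambda^{-1/2})-o(1).$$

**5) One distribution suffices.** Let $\pi_j\in[0,1]$ be the expectation of this fraction given all parameters. Step 4) and the reverse Fatou lemma give $\mathbb E\limsup_j\pi_j\ge c_0/2$. Hence some value of the parameters has $\pi_j\ge c_0/4$ for infinitely many $j$. That value defines $\mathcal P_1$, and (11) proves (i).

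**Proof of (ii).** Let $\mathcal I_0$ be the range of $[\theta]_1$ on $\Theta$. Let $\mathcal I_j$ be the left or right closed third of $\mathcal I_{j-1}$, according to a uniform sign $v_j$. With probability $1/T_j$, a data point has type $j$ and loss $\operatorname{dist}([\theta]_1,\mathcal I_j)^2$. With the remaining probability its loss is zero. The intervals are nested, so $\min F_t=0$.

With probability tending to $1/e$, the first $T_j$ data points include exactly one of type $j$ and none of higher type. Condition on such types and on $v_1,\dots,v_{j-1}$. The two values of $v_j$ then give streams that differ in one of their first $T_j$ entries.

By (1) and the Bretagnolle–Huber inequality, the two views have total variation distance at most $1-\frac12e^{-\epsilon_1^p}$. Every real number is at distance at least $|\mathcal I_j|/2$ from one of the two candidate intervals. So, with probability bounded below, the regret at time $T_j$ is at least a constant times $9^{-j}/T_j$. For large $j$ we have $9^j\le\ln T_j$. The argument of Step 5) completes the proof. ∎

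### D. Proof of Theorem 3

**(i)** Apply Lemma 1 to the convex function $\tau F$, with answer error $\eta+\tau\sup|F_\tau-F|$. By (6), (7) and $\beta>1/2$, the returned point satisfies $\mathbb EF(\theta)-\min F\lesssim\sqrt{\lambda/T}$. Replacing $F$ by $F_t$ costs at most $2e_t$.

**(ii)** Use $K\asymp T^{1/4}$ equally spaced checkpoints in each epoch $T\ge4$. At checkpoint $\tau$, run the exponential mechanism [19] for $\tau F_\tau$ on a $1/T$-net of $\Theta$, with budget $\epsilon'=\epsilon/(K\lambda^2)$. These budgets sum to less than $\epsilon$.

For a score of bounded sensitivity on $M$ candidates, this mechanism has expected error $\mathcal O((1+\ln M)/\epsilon')$. Here that error is $\mathcal O(K\lambda^3)$. Lemma 2 does not use convexity, so the regret is at most a constant times
$$\frac{K\lambda^3}T+\frac{\sqrt\lambda}{K\sqrt T}\lesssim T^{-3/4}\lambda^3.$$

**(iii)** Let $M=\lceil C_1t\rceil$, where $C_1$ is a large constant. Place $M$ disjoint balls of radius $h\asymp t^{-1/n}$ in $\Theta$. On ball $c$, take a smooth bump $b_c\ge0$ with maximum $h^2$ and bounded first and second derivatives.

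For sets of balls $S_1,S_2$, give Learner $i\in\{1,2\}$ the losses $\sigma\sum_{c\in S_i}b_c$, with a fresh uniform sign $\sigma$ for each data point. The other learners receive zero losses. All expected losses vanish, so they are convex. As before, a constant factor enforces $D$ and $L$.

Fix the two sign sequences. Following [16], give each ball an independent uniform owner $o_c\in\{1,2\}$ and an independent fair bit $u_c$. Put $c$ in its owner's set if $u_c=1$.

Let $\Pi$ consist of all messages up to time $t$ and the index $\hat c$ of the ball containing Learner 2's parameter, with $\hat c=0$ if there is none. Changing both streams changes the probability of any set of transcripts by a factor of at most $e^{(\epsilon_1+\epsilon_2)t}$. Hence
$$\sum_cI(u_c;\Pi\mid o)\le I(u;\Pi\mid o)\le(\epsilon_1+\epsilon_2)t+\ln(M+1)=:I_0.\tag{14}$$

Fix $c$ and the owners of the other balls. Let $\Pi_{ab}$ be the law of $\Pi$ when $c\in S_1$ exactly if $a=1$, and $c\in S_2$ exactly if $b=1$. The remaining inputs of the two learners are independent, so the densities factor and $\Pi_{00}\Pi_{11}=\Pi_{01}\Pi_{10}$. For the Hellinger distance $\mathsf h$, this gives
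$$\mathsf h(\Pi_{00},\Pi_{11})=\mathsf h(\Pi_{01},\Pi_{10})\le\mathsf h(\Pi_{00},\Pi_{01})+\mathsf h(\Pi_{00},\Pi_{10}).$$

The squared Hellinger distance between two laws is at most a constant times the information that a sample carries about a fair bit selecting between them [16]. By (14), the average of $\mathsf h^2(\Pi_{00},\Pi_{11})$ over $c$ and the owners is therefore $\mathcal O(I_0/M)$.

The average of $\Pi_{00}(\hat c=c)$ is at most $2/M$, because $\mathbb P(u_c=0)=1/2$. Total variation distance is at most a constant times Hellinger distance. So the average of $\Pi_{11}(\hat c=c)$ is at most $2/M+\mathcal O(\sqrt{I_0/M})$, which is below $1/2$ for large $C_1$. This holds for every pair of sign sequences.

Now draw $c$ uniformly, and draw the sets as in the definition of $\Pi_{11}$. Then $S_1\cap S_2=\{c\}$. With probability bounded below, both learners' sign sums at time $t$ are at most $-\sqrt t$. On that event, every parameter outside ball $c$ has regret at least $h^2/(m\sqrt t)$, and Learner 2 misses that ball with probability at least $1/2$. Some fixed pair $S_1,S_2$ therefore has $\mathcal R_2(t)\gtrsim t^{-1/2-2/n}$. ∎
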